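# The Price of an Unknown Prior in the Experiment-rich Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmit, Shah and Johari found the policy that makes discoveries fastest when experiments are plentiful and observations are scarce. Its speed and its error guarantee both depend on knowing the prior. We determine, for Gaussian outcomes, what it costs not to know it. We give a single policy such that, under any prior, with probability $1-\delta$ everything it declares is a discovery for the true prior. If the prior has a density bounded above and below near the threshold, the policy makes $O((N\log N)^{2/3}\log^{1/3}(1/\delta))$ fewer discoveries from $N$ observations than the optimal policy that knows the prior. We prove a matching lower bound at every such prior, which no finite degree of smoothness removes. We also find a counterpart to the *paradox of power*. With a known prior, no experiment needs more than $O(\log N)$ observations. With an unknown prior, the optimal rate requires experiments of length $N^{2/3-o(1)}$.

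## 1 Introduction

An organization with more ideas than traffic must decide when to give up on one experiment and start the next. Schmit, Shah and Johari (2018) call this the *experiment-rich regime*. In their model, effects are drawn from a prior. An experiment becomes a discovery once the posterior probability that its effect is below a threshold falls under $\alpha$. They characterize the policy with the least expected time per discovery, $T^*$. It abandons most experiments early, including many good ones, a phenomenon they name the paradox of power.

The prior enters this framework twice: it determines when to reject, and it defines what a discovery is. A wrong prior therefore voids the guarantee as well as slowing the search. Schmit et al. attribute an excess of false discoveries in their simulations to misspecification. They list the unknown prior as an open direction, noting that the optimal policy distorts the data from which the prior would be estimated.

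In this paper we ask whether one can keep both their guarantee and their discovery rate with no knowledge of the prior. We show that one can, and we find the cost up to a constant factor.

Section 2 sets up the problem. A policy is *honest* if, whatever the prior, with probability $1-\delta$ all its declarations satisfy the posterior criterion under that prior. Its regret is its shortfall from the $N/T^*$ discoveries available to an experimenter who knows the prior.

In Section 3 we construct an honest policy. It spends a vanishing share of its budget on *audits*, which are experiments run at many different levels of power and never declared. Under a mild condition on the prior near the threshold, its regret is at most a constant times

$$\rho_N=(N\log N)^{2/3}\log^{1/3}(1/\delta).$$

In Section 4 we show that this order is optimal at every such prior, including both logarithmic factors. We also show that long experiments are necessary: capping their length at $N^\theta$, with $0<\theta\le 2/3$, makes the best possible regret $N^{1-\theta/2+o(1)}$. Finally, apart from trivial cases, the rate $1/T^*$ can be attained honestly if and only if the prior has no atom at the threshold.

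The proofs are collected in the appendix.

### 1.1 Related work

Jamieson, Haas and Recht (2016) search for a heavy coin without knowing the mixture parameters, and Gong and Sellke (2023) search for a good arm in an arbitrary unknown reservoir. These works bound the cost of one selection. They do not aim to match the Bayes-optimal rate over many discoveries.

Our posterior criterion is a one-sided local false sign rate (Stephens, 2017). With a fixed sample size per experiment, nonparametric estimates of this quantity converge only at logarithmic rates; see Ignatiadis and Wager (2022), who construct asymptotic confidence intervals for it. Adusumilli, Gu and Tao (2026) show that estimating the prior by maximum likelihood remains valid under adaptive sampling, with guarantees for estimating the effects. Roy, De and Bhandari (2023) give data-driven sequential multiple tests with asymptotic error control. Here the design itself is optimized, and the guarantee holds in finite samples for all priors.

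Our audits build on nested simulation. Giles and Haji-Ali (2019), using ideas of Broadie, Du and Moallemi (2011), estimate the probability that a conditional mean is positive to accuracy $\epsilon$ with $O(\epsilon^{-2}\log^2\epsilon)$ samples. The telescoping of adaptive sign tests in Section 3 is their idea. We extend it to a one-sided confidence band for the entire acceptance boundary that is valid without assumptions.

Bounding the information gained per observation is also the strategy of Lee and Valiant (2021), who estimate the fraction of positive coins under a gap condition. Perturbations at several scales around one point appear in a recent preprint on nested expectations (arXiv:2612.50848). We need a bound on information per unit of *regret*. We obtain it from a fair-charge argument in the tradition of Weber (1992) and Dumitriu, Tetali and Winkler (2003).

The exponent $2/3$ is familiar from problems where information must be bought, such as partial monitoring (Cesa-Bianchi, Lugosi and Stoltz, 2006). Chen and Al Kontar (2025) obtain it, up to logarithms, for learning a sequential testing policy when finitely many noiseless tests reveal the correct decision. In our setting no finite number of observations does so.

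## 2 Model and objective

**Experiments.** The effects $\mu_1,\mu_2,\dots$ are independent draws from an unknown prior $\pi$ on $\mathbb R$. Given the effects, observations of experiment $i$ are independent $N(\mu_i,1)$. The threshold is $0$. Any known variance and threshold reduce to this case.

**Policies.** A policy knows the budget $N$ and may randomize. At each of $N$ times it observes an experiment it has already opened, or it opens the next one by taking its first observation. After any observation it may *declare* opened experiments, which then receive no more observations. Let $D_N$ be the number declared. Let $\mathcal F_t$ be the history at time $t$, including the random seed.

**Discoveries.** An experiment with $n\ge1$ observations summing to $S_n$ is in state $(n,Z_n)$, where $Z_n=S_n/\sqrt n$. Its posterior depends only on this state. Fix $\alpha\in(0,1)$. Following Schmit et al., the state $(n,z)$ is a *discovery under $\pi$* if $\mathbb P_\pi(\mu<0\mid Z_n=z)<\alpha$.

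With $\varphi$ the standard normal density, put

$$f_n(z)=\int\varphi(z-\sqrt n\mu)\,d\pi(\mu),\qquad g_n(z)=\int(\mathbb I\{\mu<0\}-\alpha)\,\varphi(z-\sqrt n\mu)\,d\pi(\mu).$$

Then $f_n$ is the density of $Z_n$, and $(n,z)$ is a discovery exactly when $g_n(z)<0$.

For $L\ge1$, let $\mathcal R_L$ be the set of priors whose restriction to $[-1/L,1/L]$ has a density with values in $[1/L,L]$. Nothing is assumed outside this interval, so heavy tails and atoms are allowed there. Every nondegenerate normal prior belongs to some $\mathcal R_L$. Positive constants $c,C,N_0$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$, $L$ and parameters explicitly fixed in the statement.

The optimal discovery rate under a known prior is

$$\lambda=\frac1{T^*}=\sup_\tau\frac{\mathbb P_\pi((\tau,Z_\tau)\text{ is a discovery})}{\mathbb E_\pi\tau},$$

where $\tau\ge1$ ranges over bounded stopping times of a single experiment.

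**Lemma 1.** *For every prior there are $a_n\in[-\infty,\infty]$ such that $(n,z)$ is a discovery if and only if $z>a_n$. If $\pi\in\mathcal R_L$, then $\lambda\ge c$, $|a_n|\le C$, and $g_n(a_n+t)\le-ct/\sqrt n$ for all $n$ and all $t\in[0,1]$.*

The first assertion is Lemma 3 of Schmit et al.

**Objective: minimize regret subject to honesty.** Throughout, $1/N\le\delta\le1/8$.

**Definition 1 (Honesty).** A policy is *honest at $\pi$* if, with $\mathbb P_\pi$-probability at least $1-\delta$, every experiment it declares is a discovery under $\pi$. It is *honest* if this holds for every prior on $\mathbb R$.

We seek an honest policy with small regret

$$R_N(\pi)=\mathbb E_\pi(\lambda N-D_N)_+ .$$

The positive part prevents a policy from profiting by declaring everything on an event of probability $\delta$.

**Discussion.** Two remarks support this formulation.

(1) *False discoveries.* Suppose all declarations are discoveries. Then, given $\mathcal F_N$, the expected fraction of them with $\mu_i<0$ is at most $\alpha$. So an honest policy has false discovery rate at most $\alpha+\delta$ under every prior.

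(2) *The benchmark.* An experimenter who knows the prior can essentially reach $\lambda N$, and cannot exceed it.

**Lemma 2.** *Let $\lambda>0$. No policy declares more than $\lambda N$ discoveries in expectation. Some policy that knows $\pi$ declares only discoveries and has $R_N(\pi)\le1+\sqrt N$. With probability at least $1-1/N$, its longest experiment has $O(T^*\log N)$ observations.*

## 3 Optimal policy

The policy first certifies an acceptance boundary, then learns when to reject, and then runs the resulting rule. It has one integer parameter $J\ge1$. We write

$$\epsilon=2^{-J},\qquad k=J^2.$$

Here $\epsilon$ is the target accuracy and $k$ is the length at which the final rule is truncated.

### 3.1 Sequential sign tests

The procedure $\mathrm{Test}(j,w)$ guesses whether $\mu<\epsilon$. At stage $i=0,\dots,j$ it has collected $4^i$ observations in total, with mean $\bar X$, and computes $Q_i=2^i(\bar X-\epsilon)$. It stops when $|Q_i|\ge w2^{(j-i)/2}$ or $i=j$, and outputs $\mathbb I\{Q_i<0\}$. It *errs* if this differs from $\mathbb I\{\mu<\epsilon\}$.

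For $0\le\ell\le J$, *test $\ell$* is $\mathrm{Test}(\ell,1)$. *Test $J+1$* is $\mathrm{Test}(j^+,\sqrt J)$, where $j^+$ is the least integer with $4^{j^+}\ge2J4^J$.

**Lemma 3.** *Test $J+1$ uses at most $8J\epsilon^{-2}$ observations, and errs with probability at most $3\epsilon$ at every $\mu\notin(0,2\epsilon)$. If $\mu\sim\pi\in\mathcal R_L$, $\epsilon\le1/(2L)$ and $w\ge1$, then $\mathrm{Test}(j,w)$ has error probability at most $C2^{-j}$ and expected length at most $Cw2^j$.*

Centering the tests at $\epsilon$ makes the last test reliable at every negative effect, however small. This is what gives honesty without assumptions.

### 3.2 Certifying the acceptance boundary

An *audit* opens $m_\ell$ new experiments at each level $\ell=0,\dots,J+1$, where

$$m_\ell=\left\lceil\epsilon^{-2}2^{-\ell}\min(J,2^{\ell/2})\right\rceil\quad(\ell\le J),\qquad m_{J+1}=1/\epsilon.$$

It takes $2k$ observations from each. With $\bar X_{2n}$ the mean of the first $2n$, it records the functions

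$$W_n(z)=\sqrt2\,\varphi\big(\sqrt2(z-\sqrt n\bar X_{2n})\big),\qquad n\le k.$$

These satisfy $\mathbb E[W_n(z)\mid\mu]=\varphi(z-\sqrt n\mu)$.

On an experiment at level $\ell\ge1$, the audit then runs tests $\ell$ and $\ell-1$, each on fresh observations. It records $\xi$, the output of test $\ell$ minus the output of test $\ell-1$. At level $0$, $\xi$ is the output of test $0$ minus $\alpha$. Indexing the experiments at each level by $i$, the audit returns

$$\hat g_n=\sum_\ell\frac1{m_\ell}\sum_i\xi^{\ell,i}W_n^{\ell,i},\qquad \hat v=\sum_\ell\frac1{m_\ell^2}\sum_i(\xi^{\ell,i})^2,\qquad u_n=\hat g_n+n\big(6\sqrt{\hat v}+34\epsilon\big).$$

**Phase 1.** Run $B$ independent audits, where $B$ is the least odd integer with $B\ge2\log_2(1/\delta)$. Let $\bar u_n$ be the pointwise median of their functions $u_n$, and set

$$\hat a_n=\inf\{z:\bar u_n(z)<0\},\qquad \inf\emptyset=\infty.$$

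**Lemma 4.** *Under every prior, with probability at least $1-\delta$, we have $\hat a_n\ge a_n$ for all $n\le k$. Phase 1 never uses more than $CJ\epsilon^{-3}\log(1/\delta)$ observations. There is a random variable $\mathcal E>0$ such that $\bar u_n\le g_n+n\mathcal E$ for all $n\le k$, and:*

*(a) If $\pi\in\mathcal R_L$ and $\epsilon\le1/(2L)$, then $\mathbb E\mathcal E\le C\epsilon$, and Phase 1 uses at most $CJ^2\epsilon^{-2}\log(1/\delta)$ observations in expectation.*

*(b) If $\pi(\{0\})=0$, then $\mathbb E\mathcal E\to0$ as $J\to\infty$, uniformly in $\delta$.*

### 3.3 Learning when to reject

An *interval rule* is given by intervals $I_1,\dots,I_{k-1}$, possibly empty or unbounded. After observation $n$ it declares if $Z_n>\hat a_n$. Otherwise it continues if $n<k$ and $Z_n\in I_n$, and rejects if not.

Let $p_n$ be the probability that the rule declares at step $n$, and $q_n$ the probability that it takes an $n$th observation. Its *rate* is $\sum_np_n/\sum_nq_n$.

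**Phase 2.** For each $n\le k$, take $n$ observations from each of $m_n'=\lceil J\epsilon^{-2}n^{-2}\rceil$ new experiments. For any interval rule, let $\hat p_n,\hat q_n$ be the empirical versions of $p_n,q_n$ in this sample. Choose a rule that maximizes the pessimistic score

$$\frac{\sum_{n\le k}(\sqrt{\hat p_n}-\Delta_n)_+^2}{\sum_{n\le k}(\sqrt{\hat q_n}+\Delta_n)^2},\qquad \Delta_n=2\sqrt{\frac{2n\log(2m_n'+1)+\log(8kN)}{m_n'}}.$$

The score takes finitely many values, so a maximizer exists.

**Phase 3.** Apply this rule to new experiments, one after another, until the budget is spent.

We call this the *audited policy*. It declares nothing before Phase 3, even if the budget runs out earlier.

### 3.4 The guarantee

**Theorem 5.** *The audited policy is honest for every $J\ge1$. Let $N\ge N_0$, and let $J$ be the largest integer with $2^{-J}\ge\rho_N/N$. Then*

$$\sup_{\pi\in\mathcal R_L}R_N(\pi)\le C\,(N\log N)^{2/3}\log^{1/3}(1/\delta).$$

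*Moreover, $R_N(\pi)=o(N)$ for every prior with $\pi(\{0\})=0$.*

The policy uses only $N$, $\alpha$ and $\delta$. It does not need to know $L$ or $T^*$.

## 4 Lower bounds

The audited policy discards its early experiments and learns nothing from its later ones. The next theorem shows that no cleverer use of the data gains more than a constant factor, even if the experimenter is told that the prior is one of two.

**Theorem 6.** *Fix an integer $\beta\ge0$. For every $\pi\in\mathcal R_L$ and $N\ge N_0$ there is a prior $\pi'$ such that every policy that is honest at both $\pi$ and $\pi'$ satisfies*

$$\mathbb P_\pi(D_N<\lambda N-c\rho_N)>1/4,\qquad\text{and hence}\qquad R_N(\pi)\ge c\rho_N/4.$$

*The difference $\pi'-\pi$ has a smooth density whose derivatives of orders $0,\dots,\beta$ are bounded by $CN^{-1/12}$.*

Theorems 5 and 6 show that the least regret of an honest policy has order exactly $\rho_N$ at each prior in $\mathcal R_L$.

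The idea is as follows. The prior $\pi'$ moves mass $\eta$ across the threshold at each of about $\log N$ small scales. This raises the acceptance boundary by order $\eta\log N$, so a policy that cannot rule out $\pi'$ loses order $N\eta\log N$ discoveries. Short experiments reveal almost nothing about the change. Long ones yield information $O(\eta^2)$ per observation, from all scales combined, and each such observation costs a constant amount of regret. Ruling out $\pi'$ therefore costs order $\eta^{-2}\log(1/\delta)$. The two costs balance at $\rho_N$.

**The paradox of power, revisited.** Short experiments are the efficient way to make discoveries, but they are a poor way to certify them.

**Theorem 7.** *Fix $\theta\in(0,2/3]$ and $\pi\in\mathcal R_L$. Among honest policies that give each experiment at most $N^\theta$ observations, the infimum of $R_N(\pi)$ is $N^{1-\theta/2+o(1)}$.*

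In particular, an honest policy confined to the lengths that suffice in Lemma 2 has regret $N^{1-o(1)}$, however it estimates the prior. Reaching the order $\rho_N$ requires allowing experiments of length $N^{2/3-o(1)}$.

**Atoms at the threshold.** The condition in the last sentence of Theorem 5 is also necessary.

**Theorem 8.** *Suppose $\pi(\{0\})>0$ and $\pi((-\infty,0))>0$. There are $c,N_0$, depending on $\pi$ and $\alpha$, such that every honest policy has $R_N(\pi)\ge cN$ for $N\ge N_0$.*

## 5 Conclusion

The experiment-rich framework does not require a known prior. Its posterior guarantee can be certified in finite samples under any prior. For priors in $\mathcal R_L$, doing so costs order $\rho_N$ discoveries. The optimal design combines many short experiments, which make the discoveries, with a few very long ones, which justify them.

**Further directions.** We have treated Gaussian outcomes with known variance. For binary outcomes the posterior takes finitely many values at each sample size, our lower bound does not apply, and the rate may differ. It may also differ if only the false discovery rate is to be controlled. We have not optimized the constants or the running time of the search in Phase 2, and both would matter in practice.

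## References

- K. Adusumilli, J. Gu and J. Tao (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- M. Broadie, Y. Du and C. Moallemi (2011). Efficient risk estimation via nested sequential simulation. *Management Science* 57.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research* 31.
- Q. Chen and R. Al Kontar (2025). Online learning of optimal sequential testing policies. arXiv:2509.03707.
- I. Dumitriu, P. Tetali and P. Winkler (2003). On playing golf with two balls. *SIAM Journal on Discrete Mathematics* 16.
- M. Giles and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7. arXiv:1802.05016.
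- X.-Y. Gong and M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.
- N. Ignatiadis and S. Wager (2022). Confidence intervals for nonparametric empirical Bayes analysis. *JASA* 117. arXiv:1902.02774.
- K. Jamieson, D. Haas and B. Recht (2016). The power of adaptivity in identifying statistical alternatives. *NIPS*.
- J. Lee and P. Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.
- R. Roy, S. De and S. Bhandari (2023). Large-scale adaptive multiple testing for sequential data controlling false discovery and nondiscovery rates. arXiv:2306.05315.
- S. Schmit, V. Shah and R. Johari (2018). Optimal testing in the experiment-rich regime. arXiv:1805.11754.
- M. Stephens (2017). False discovery rates: a new deal. *Biostatistics* 18.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2.
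- *Where curvature matters in adaptive estimation of nested expectations.* Preprint, arXiv:2612.50848.

## Appendix A: Proofs

We use three auxiliary lemmas, numbered 9 to 11, which are proved in Section A.4.

### A.1 Proofs from Section 2

**Proof of Lemma 1.** The function $G_n=g_n/\varphi$ satisfies

$$-G_n'(z)=\int\big|\mathbb I\{\mu<0\}-\alpha\big|\,\sqrt n|\mu|\,e^{z\sqrt n\mu-n\mu^2/2}\,d\pi\ge0.$$

This gives the first assertion.

Let $\pi\in\mathcal R_L$. Restricting the integral to $|\mu|\le1/(L\sqrt n)$ and $z\mu\ge0$ gives $-G_n'(z)\ge c/\sqrt n$ for all $z$. Also $|G_n(0)|\le\int e^{-n\mu^2/2}d\pi\le C/\sqrt n$. Hence $|a_n|\le C$ and $G_n(a_n+t)\le-ct/\sqrt n$. For $t\in[0,1]$ we multiply by $\varphi(a_n+t)\ge c$. Finally, $\lambda\ge\mathbb P(Z_1>a_1)\ge c$. ∎

The next lemma charges each observation for the regret it causes. Let $n_t$ be the number of observations of the experiment sampled at time $t$, including the one just taken.

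**Lemma 9.** *Let $\lambda>0$ and $b=\lceil2/\lambda\rceil$. There is a function $U$ from states to $[0,1]$, equal to $0$ at the unopened state and $1$ at discoveries, such that*

$$\gamma(n,z)=U(n,z)+\lambda-\mathbb E[U(n+1,Z_{n+1})\mid Z_n=z]$$

*lies in $[0,2]$ and is at least $\lambda$ at discoveries. For any policy, let $Y_t$ be the sum of $U$ over all experiments at time $t$, declared or not. Let $\Gamma_t$ be the sum of $\gamma$ over the states from which the first $t$ observations were taken. Then:*

*(a) $M_t=Y_t+\Gamma_t-\lambda t$ is a martingale with $M_0=0$ and increments in $[-1,1]$.*

*(b) For every stopping time $\sigma\le N$ and integer $j\ge0$,*

$$\mathbb E\,\#\{t\le\sigma:n_t>jb\}\le b\,(2^{1-j}N+\mathbb E\Gamma_\sigma).$$

*(c) The sets $I_n^*=\{z\le a_n:U(n,z)>0\}$ are intervals. The rule $\tau^*=\min\{n\ge1:Z_n\notin I_n^*\}$ samples only from states with $\gamma=0$, and*

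$$\mathbb P(\tau^*\ge n)\le2^{1-n/b},\qquad \mathbb P(Z_{\tau^*}>a_{\tau^*})=\lambda\,\mathbb E\tau^*.$$

**Proof of Lemma 2.** The number of declared discoveries is at most $Y_N$, and $\mathbb EY_N\le\lambda N$ by Lemma 9(a).

Now apply $\tau^*$ to successive experiments and declare each discovery. Then $\Gamma_N=0$ and $Y_N\le D_N+1$, so $\lambda N-D_N\le1-M_N$. We have $\mathbb E|M_N|\le\sqrt N$. The last claim follows from Lemma 9(c) and a union bound over $N$ experiments. ∎

### A.2 Proofs from Section 3

**Proof of Lemma 3.** Put $y=2^j|\mu-\epsilon|$. At stage $j-d$ the statistic is normal with variance $1$ and mean of absolute value $y2^{-d}$. A union bound over the stages shows that the error probability given $\mu$ is at most

$$e^{-y^2/2}+\sum_{d\ge1}\exp\big(-y^24^{-d}/2-w^22^{d-1}\big).\tag{1}$$

For test $J+1$ and $|\mu-\epsilon|\ge\epsilon$, we have $y^2\ge2J$ and $w^2=J$. Then (1) is at most $e^{-J}+\sum_{d\ge1}e^{-Jd}\le3\epsilon$. The length of this test is at most $4^{j^+}\le8J\epsilon^{-2}$.

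Under the assumptions of the second claim, $\pi(|\mu-\epsilon|\le h)\le2Lh$ for all $h>0$. Hence

$$\int F(|\mu-\epsilon|)\,d\pi\le2L\int_0^\infty F(h)\,dh\tag{2}$$

for every nonincreasing $F\ge0$. Applying (2) to (1) gives an error probability of at most $C2^{-j}(1+\sum_d2^de^{-2^{d-1}})\le C2^{-j}$.

Write $w_i=w2^{(j-i)/2}\ge1$. Given $\mu$, the test goes beyond stage $i<j$ with probability at most $\exp(-(2^i|\mu-\epsilon|-w_i)_+^2/2)$. By (2), the average of this is at most $C2^{-i}w_i$. So the expected length is at most $1+C\sum_{i<j}4^{i+1}2^{-i}w_i\le Cw2^j$. ∎

**Proof of Lemma 4.** We first consider one audit.

*Bias.* Let $\omega(\mu)$ be the probability that test $J+1$ outputs $1$. Given $\mu$, the variables $\xi$ and $W$ are independent, and the means of $\xi$ telescope over the levels. Thus

$$\bar g_n(z):=\mathbb E\hat g_n(z)=\int(\omega(\mu)-\alpha)\,\varphi(z-\sqrt n\mu)\,d\pi.$$

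Lemma 3 and $\varphi\le1/2$ give

$$-2\epsilon\le\bar g_n-g_n\le3\epsilon+\pi([0,2\epsilon]).\tag{3}$$

*Fluctuation.* On tuples $F=(F_1,\dots,F_k)$ of functions in the Sobolev space $H^1(\mathbb R)$, use the Hilbert norm

$$\|F\|^2=\frac12\sum_{n\le k}n^{-2}\int\big(F_n^2+(F_n')^2\big).$$

Since $F_n(z)^2=\int_{-\infty}^zF_nF_n'-\int_z^\infty F_nF_n'$, we have $|F_n(z)|\le n\|F\|$. Also $\int W_n^2=\int(W_n')^2=\varphi(0)$, so $\|W\|\le1$. By independence across experiments,

$$\mathbb E\|\hat g-\bar g\|^2\le v:=\sum_\ell\frac{\mathbb E(\xi^{\ell,1})^2}{m_\ell}=\mathbb E\hat v.$$

Hence $\|\hat g-\bar g\|\le4\sqrt v$ with probability at least $15/16$.

Because $|\xi|\le1$ and every $m_\ell\ge1/\epsilon$, we have $\operatorname{Var}\hat v\le\epsilon^2v$. If $v\ge64\epsilon^2$, Chebyshev's inequality gives $\mathbb P(\hat v<v/2)\le1/16$. So, whatever the value of $v$, we have $\sqrt v\le\sqrt{2\hat v}+8\epsilon$ with probability at least $15/16$. Combining these bounds with (3), with probability at least $7/8$ we have $u_n(z)\ge g_n(z)$ for all $n\le k$ and all $z$.

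*Validity.* The probability that this fails in more than half of the audits is at most $2^B8^{-B/2}\le\delta$. Otherwise $\bar u_n\ge g_n$ everywhere, so $\hat a_n\ge a_n$.

*Accuracy.* By (3), each audit satisfies $u_n\le g_n+n\mathcal E'$, where

$$\mathcal E'=\|\hat g-\bar g\|+6\sqrt{\hat v}+37\epsilon+\pi([0,2\epsilon]).$$

Let $\mathcal E$ be the median of the $B$ values of $\mathcal E'$. Then $\bar u_n\le g_n+n\mathcal E$. A median of nonnegative numbers is at most twice their mean, so

$$\mathbb E\mathcal E\le14\sqrt v+74\epsilon+2\pi([0,2\epsilon]).$$

For every prior, $v\le(J+2)\epsilon$. This proves (b).

Under the assumptions of (a), note that at a level $\ell\ge1$ we have $\xi\ne0$ only if one of the two tests errs. So Lemma 3 gives $\mathbb E(\xi^{\ell,1})^2\le C2^{-\ell}$ at all levels, and

$$v\le C\epsilon^2\sum_{\ell\le J}\big(J^{-1}+2^{-\ell/2}\big)+C\epsilon^2\le C\epsilon^2.$$

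Hence $\mathbb E\mathcal E\le C\epsilon$.

*Cost.* An audit opens at most $C\epsilon^{-2}$ experiments, so the functions $W$ cost at most $CJ^2\epsilon^{-2}$ observations. The tests never cost more than

$$2\sum_{\ell\le J}m_\ell4^\ell+9J\epsilon^{-3}\le CJ\epsilon^{-3}.$$

Under the assumptions of (a), their expected cost is at most $C\sum_{\ell\le J}m_\ell2^\ell+CJ\epsilon^{-2}\le CJ^2\epsilon^{-2}$. Multiplying by $B$ finishes the proof. ∎

For Phase 2 we use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Let $\hat P$ be the empirical measure of $m$ independent draws from $P$. Suppose a class of sets picks out at most $s$ subsets of any $2m$ points. Then, with probability at least $1-\delta'$, every set $A$ in the class satisfies

$$|P(A)-\hat P(A)|\le2\sqrt{\max\{P(A),\hat P(A)\}\,\frac{\log s+\log(8/\delta')}{m}}.\tag{4}$$

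**Proof of Theorem 5.** Every declaration has $Z_n>\hat a_n$, so honesty follows from Lemma 4.

For the regret we may assume $\lambda>0$. In Steps 1 and 2, constants depend only on a lower bound for $\lambda$ and on bounds for $J/\log N$. For the analysis, let Phases 1 and 2 run to completion even if they exceed the budget, and let $H$ be their total length. Phase 2 contributes $\sum_nnm_n'\le CJ^2\epsilon^{-2}$.

*Step 1: the rate of the chosen rule.* Condition on Phase 1. The numbers $p_n$ and $q_n$ are probabilities that $(Z_1,\dots,Z_n)$ lies in a product of intervals. Such products pick out at most $(2m+1)^{2n}$ subsets of $2m$ points. Apply (4) with $\delta'=1/(kN)$. With probability at least $1-1/N$, all rules and all $n\le k$ satisfy

$$|\sqrt{\hat p_n}-\sqrt{p_n}|\le\Delta_n,\qquad|\sqrt{\hat q_n}-\sqrt{q_n}|\le\Delta_n.$$

On this event the score of each rule is at most its rate, and at least

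$$\frac{\sum_n(p_n-4\Delta_n\sqrt{p_n})}{\sum_n(q_n+4\Delta_n\sqrt{q_n}+4\Delta_n^2)}.\tag{5}$$

Since $J\ge c\log N$, we have $\Delta_n\le Cn^{3/2}\epsilon$.

Consider the interval rule with $I_n=I_n^*$. It stops no later than $\tau^*$. So $p_n\le q_n\le2^{1-n/b}$ and $\sum q_n\le\mathbb E\tau^*$. In particular,

$$\sum_n\Delta_n\sqrt{q_n}\le C\epsilon,\qquad\sum_n\Delta_n^2\le CJ^8\epsilon^2\le C\epsilon.$$

This rule declares whenever $\tau^*\le k$ and $Z_{\tau^*}>\hat a_{\tau^*}$. Holding $\hat a$ fixed, put

$$\mathcal L=\sum_{n\le k}\mathbb P(\tau^*\ge n,\ a_n<Z_n\le\hat a_n).$$

As $\mathbb P(\tau^*>k)\le C\epsilon$, Lemma 9(c) gives $\sum p_n\ge\lambda\mathbb E\tau^*-\mathcal L-C\epsilon$. By (5) and $\mathbb E\tau^*\ge1$, the score of this rule is at least $\lambda-\mathcal L-C\epsilon$. So the rate $\hat\lambda$ of the chosen rule satisfies

$$\mathbb E(\lambda-\hat\lambda)_+\le\mathbb E\mathcal L+C\epsilon+1/N.$$

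*Step 2: from rate to count.* Condition on Phases 1 and 2. Apply the chosen rule to $N$ new experiments, with declaration indicators $d_i$ and lengths $t_i$. The variables $d_i-\hat\lambda t_i$ are independent, centered, and bounded by $k$ in absolute value. The experiments completed within the budget have total length at least $N-H-k$. Hence

$$D_N\ge\hat\lambda N-H-k-\max_{m\le N}\Big|\sum_{i\le m}(d_i-\hat\lambda t_i)\Big|.$$

By Doob's inequality and Step 1,

$$R_N(\pi)\le N\,\mathbb E\mathcal L+CN\epsilon+\mathbb EH+CJ^2\sqrt N.\tag{6}$$

*Step 3: priors in $\mathcal R_L$.* Let $t=C_1n^{3/2}\mathcal E$, with $C_1$ a large constant. If $t\le1$, Lemmas 1 and 4 give $\bar u_n(a_n+t)<0$, so $\hat a_n\le a_n+t$. Given $\mu$ and the first $n-1$ observations, $Z_n$ has density at most $\sqrt n$. So the $n$th term of $\mathcal L$ is at most $\sqrt n\,t\,\mathbb P(\tau^*\ge n)$. This bound is trivial if $t>1$.

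Summing over $n$ gives $\mathcal L\le C\mathcal E$. By (6) and Lemma 4(a),

$$R_N(\pi)\le C\big(N\epsilon+J^2\epsilon^{-2}\log(1/\delta)+J^2\sqrt N\big).\tag{7}$$

With $\rho_N/N\le\epsilon<2\rho_N/N$, each term is at most $C\rho_N$.

*Step 4: priors with $\pi(\{0\})=0$.* By Lemma 4, $H\le CJ\epsilon^{-3}\log(1/\delta)\le CN/\log N$. For fixed $n$ and $z>a_n$, Lemma 4(b) gives

$$\mathbb P(\hat a_n>z)\le\mathbb P(n\mathcal E\ge-g_n(z))\to0.$$

Letting $z\downarrow a_n$ shows that each term of $\mathcal L$ tends to $0$ in mean. (If $a_n=\infty$, the term is zero.) The terms are dominated by $2^{1-n/b}$, so $\mathbb E\mathcal L\to0$. Now (6) gives $R_N(\pi)=o(N)$. ∎

### A.3 Proofs from Section 4

In this section $\lambda$, $\Gamma$ and unlabeled expectations refer to $\pi$. For a stopping time $\sigma\le N$, let $\mathrm{KL}_\sigma=\mathrm{KL}(\mathbb P_\pi|_{\mathcal F_\sigma}\,\|\,\mathbb P_{\pi'}|_{\mathcal F_\sigma})$. Let $A$ be the set of $z$ such that $(1,z)$ is a discovery under $\pi$ but not under $\pi'$, and put $p_A=\mathbb P_\pi(Z_1\in A)$.

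**Lemma 10.** *Suppose $8\sqrt N\le x\le\lambda^2p_AN/10$, and let $\sigma=N\wedge\min\{t:\Gamma_t>2x\}$. If a policy is honest at $\pi$ and $\pi'$ and $\mathrm{KL}_\sigma<\frac16\log(1/\delta)$, then $\mathbb P_\pi(D_N<\lambda N-x)>1/4$.*

We now construct $\pi'$. Fix an integer $r\ge1$ and a smooth function $\chi$, supported in $[-1,1]$, with $\chi^{(r-1)}(0)=1$. Then $\psi=\chi^{(r)}$ satisfies $\int\psi=0$ and $\int_{-\infty}^0\psi=1$. Let $\mathcal H$ be a set of $K$ integer powers of two, with least element $\underline h$ and greatest element $\bar h$. Put

$$\psi_h(\mu)=h^{-1}\psi(\mu/h),\qquad\Psi=\sum_{h\in\mathcal H}\psi_h,\qquad d\pi'=d\pi+\eta\,\Psi(\mu)\,d\mu.$$

**Lemma 11.** *Fix $r$ and $\chi$. Let $\pi\in\mathcal R_L$, $\bar h\le c$ and $0<\eta\le c\underline h$. Then $\pi'$ is a probability measure and $p_A\ge c\eta K$. For every policy and every stopping time $\sigma\le N$,*

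$$\mathrm{KL}_\sigma\le C\eta^2\Big(N\bar h^{2r}+\mathbb E\sum_{t\le\sigma}\min\{1,(\bar h^2n_t)^r\}\Big).\tag{8}$$

The number of scales $K$ multiplies $p_A$ but does not appear in (8). This is the source of the factor $\log N$.

**Proof of Theorem 6.** Take $r=8(\beta+1)$, and let $\mathcal H$ consist of the powers of two in $[N^{-2/r},N^{-1/r}]$. Then $K\ge c\log N$. Set

$$x=c_0\rho_N,\qquad\eta=\frac{C_1x}{NK},$$

where $c_0\le1$ is chosen below. We take $C_1$ large enough that the bound $p_A\ge c\eta K$ implies $x\le\lambda^2p_AN/10$.

Since $\rho_N\le N^{2/3}\log N$, we have $\eta\le CN^{-1/3}$, whereas $\underline h\ge N^{-1/4}$. So for large $N$, Lemma 11 applies and $x\ge8\sqrt N$. The derivatives of $\eta\Psi$ up to order $\beta$ are bounded by $C\eta\,\underline h^{-\beta-1}\le CN^{-1/12}$.

Take $\sigma$ from Lemma 10, so that $\Gamma_\sigma\le2x+2\le3x$. In the sum in (8), times with $n_t\le1/\bar h$ contribute at most $N\bar h^r\le1$. By Lemma 9(b) with $j=\lfloor1/(b\bar h)\rfloor$, the expected number of other times is at most $Cx$. Therefore

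$$\mathrm{KL}_\sigma\le C\eta^2x\le\frac{Cx^3}{(N\log N)^2}=Cc_0^3\log(1/\delta),$$

with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0^3<1/6$, and apply Lemma 10. ∎

**Proof of Theorem 7.** For the lower bound, fix $\nu\in(0,1/6)$ and an integer $r\ge1/\nu$. Let $\mathcal H=\{h\}$, where $h$ is the largest power of two not exceeding $N^{-\theta/2-\nu}$, and take $\eta=ch$. Since $n_t\le N^\theta$, (8) gives $\mathrm{KL}_\sigma\le CN^{1-2\nu r}\to0$ for every $\sigma$. Also $p_A\ge ch$.

Lemma 10 applies with $x=cN^{1-\theta/2-\nu}$, which exceeds $8\sqrt N$ for large $N$. So $R_N(\pi)\ge x/4$, and $\nu$ was arbitrarily small.

For the upper bound, no experiment of the audited policy is longer than $2J^2+9J4^J\le10J4^J$. Take the largest $J$ with $10J4^J\le N^\theta$. Then $J$ has order $\log N$ and $\epsilon=N^{-\theta/2+o(1)}$. Because $\theta\le1-\theta/2$, (7) gives $R_N(\pi)\le N^{1-\theta/2+o(1)}$. ∎

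**Proof of Theorem 8.** The function $G_1$ from the proof of Lemma 1 tends to $+\infty$ as $z\to-\infty$ and is negative for large $z$. So $a_1$ is finite and $\lambda>0$.

Obtain $\pi'$ by moving the atom from $0$ to $-1/N$. This raises $g_1(z)$ by at least $\alpha\pi(\{0\})\varphi(z)$. Hence $A$ contains a fixed interval to the right of $a_1$, and $p_A\ge c$.

Couple the effects under the two priors so that they differ by at most $1/N$. Given the coupled effects, each observation contributes divergence at most $1/(2N^2)$. By convexity, $\mathrm{KL}_\sigma\le1/(2N)$. Apply Lemma 10 with $x=cN$. ∎

### A.4 Proofs of lemmas

**Proof of Lemma 9.** For $1\le n\le m$, let

$$U_m(n,z)=\sup_{n\le\tau\le m}\mathbb E\big[\mathbb I\{Z_\tau>a_\tau\}-\lambda(\tau-n)\,\big|\,Z_n=z\big],$$

where $\tau$ ranges over stopping times. The posterior of $\mu$ is stochastically increasing in $Z_n$, and hence so is the law of $Z_{n+1}$. By backward induction, $U_m$ is nondecreasing in $z$. As $m\to\infty$ it increases to a limit $U\in[0,1]$ that satisfies

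$$U(n,z)=\max\big\{\mathbb I\{z>a_n\},\ \mathbb E[U(n+1,Z_{n+1})\mid Z_n=z]-\lambda\big\}.$$

This gives the stated properties of $U$ and $\gamma$ for $n\ge1$. It also shows that $I_n^*$ is an interval on which $\gamma=0$.

Set $U=0$ at the unopened state. There,

$$-\gamma=\sup_\tau\{\mathbb P(Z_\tau>a_\tau)-\lambda\mathbb E\tau\},$$

with the supremum over bounded $\tau\ge1$. By the definition of $\lambda$, this is at most $0$. It equals $0$ because stopping times whose ratio approaches $\lambda$ eventually have $\mathbb E\tau\le2/\lambda$.

(a) The increment $M_t-M_{t-1}$ is the new value of $U$ for the sampled experiment, minus its conditional mean given $\mathcal F_{t-1}$.

(b) Let $P_j$ be the expected number of experiments with more than $jb$ observations at time $\sigma$. Let *block $j$* be the set of times $t\le\sigma$ with $jb<n_t\le(j+1)b$. Its expected size lies between $bP_{j+1}$ and $bP_j$. Let $\Gamma^{(j)}$ be the expected sum of $\gamma$ over this block.

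Whether $t$ belongs to block $j$ is determined by $\mathcal F_{t-1}$. So the increments of $M$ over the block have total mean zero. For each experiment, the increments of $U$ within the block telescope to at most $1$. Therefore

$$\Gamma^{(j)}\ge\lambda bP_{j+1}-P_j,\qquad\text{so}\qquad P_{j+1}\le\tfrac12\big(P_j+\Gamma^{(j)}\big).\tag{9}$$

Iterating gives $P_i\le2^{-i}N+\sum_{l<i}2^{l-i}\Gamma^{(l)}$. Sum over $i\ge j$ and multiply by $b$.

(c) Apply (9) to a single experiment with $\sigma=\tau^*\wedge N$. Here $P_0=1$ and $\Gamma_\sigma=0$. Letting $N\to\infty$ gives $\mathbb P(\tau^*>jb)\le2^{-j}$, which implies the tail bound.

Optional stopping gives $\mathbb EU(\sigma,Z_\sigma)=\lambda\mathbb E\sigma$. Let $N\to\infty$ again, and use $U(\tau^*,Z_{\tau^*})=\mathbb I\{Z_{\tau^*}>a_{\tau^*}\}$. ∎

**Proof of Lemma 10.** Suppose the conclusion fails. Let $m=\lceil\lambda N/2\rceil$, so that $mp_A\ge5x\ge40$. Regard all potential observations as drawn in advance, and consider four events under $\pi$:

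1. $D_N\ge\lambda N-x$.
2. All declarations are discoveries.
3. $M_N\le x$.
4. At least $mp_A/2$ of the first $m$ experiments have their first observation in $A$.

Their failure probabilities are at most $1/4$, $1/8$, $N/x^2\le1/64$ and $4/(mp_A)\le1/10$. The last two bounds follow from Chebyshev's inequality. So all four events hold with probability at least $1/2$.

In that case $Y_N-D_N$ is the sum of $U$ over undeclared experiments, and

$$(Y_N-D_N)+\Gamma_N=\lambda N-D_N+M_N\le2x.\tag{10}$$

In particular $\sigma=N$. Also $D_N\ge m$, so the first $m$ experiments have been opened.

Take one of them whose first observation lies in $A$, and suppose it is not declared in that state. If it is observed again, it adds at least $\lambda$ to $\Gamma_N$. If not, it adds $1\ge\lambda$ to $Y_N-D_N$. If none of these experiments were declared in that state, the left side of (10) would be at least $\lambda mp_A/2\ge\lambda^2p_AN/4>2x$, which is impossible.

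Thus, with $\mathbb P_\pi$-probability at least $1/2$, we have $\sigma=N$ and some experiment is declared in a state $(1,z)$ with $z\in A$. This event belongs to $\mathcal F_\sigma$. By honesty at $\pi'$, it has $\mathbb P_{\pi'}$-probability at most $\delta$. The data processing inequality now gives

$$\mathrm{KL}_\sigma\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac16\log(1/\delta),$$

a contradiction. ∎

**Proof of Lemma 11.** Put $\kappa=1/L$. We have $\int\Psi=0$ and $|\Psi|\le C/\underline h$. So for small $c$, we have $\bar h\le\kappa/8$, and $\pi'$ is a probability measure with $d\pi'/d\pi\in[1/2,3/2]$.

*Step 1: the boundary moves.* Replacing $\pi$ by $\pi'$ changes $g_1(z)$ by

$$\eta\sum_h\int(\mathbb I\{t<0\}-\alpha)\,\psi(t)\,\varphi(z-ht)\,dt\ge\eta K\big(\varphi(z)-C\bar h\big).$$

Since $|a_1|\le C$, this is at least $c_1\eta K$ on $[a_1,a_1+1]$ when $\bar h$ is small. As $K\le1/\underline h$, we may assume $c_1\eta K\le1$. The function $g_1$ is $1$-Lipschitz and vanishes at $a_1$. So $A$ contains $(a_1,a_1+c_1\eta K]$. On this interval $f_1\ge c$, which gives $p_A\ge c\eta K$.

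*Step 2: the likelihood ratio varies slowly.* For $n$ observations with sum $S$, the likelihood ratio of $\pi'$ to $\pi$ is $1+\eta\Lambda_n(S)\in[1/2,3/2]$, where $\Lambda_0=0$ and

$$\Lambda_n(S)=\frac{\int\Psi(\mu)\,e^{\mu S-n\mu^2/2}\,d\mu}{\int e^{\mu S-n\mu^2/2}\,d\pi}.$$

We claim that, for all $n\ge1$ and all $S$,

$$|\Lambda_n'(S)|\le C\min\{1,(\bar h\sqrt n)^r\},\qquad|\Lambda_1(S)|\le C\bar h^r.\tag{11}$$

Let $y=S/n$ and $f=f_n(\sqrt ny)$, and let $\bar\mu$ be the posterior mean under $\pi$. Differentiation gives

$$\Lambda_n'(S)=\sum_h\int F\psi_h,\qquad F(\mu)=\frac{(\mu-\bar\mu)\,\varphi(\sqrt n(\mu-y))}{f}.$$

Integrating by parts $r$ times, or bounding $\psi_h$ directly, we get

$$\Big|\int F\psi_h\Big|\le C\min\Big\{h^r\sup_{|\mu|\le h}|F^{(r)}(\mu)|,\ \ h^{-1}\int|F|\Big\}.\tag{12}$$

Suppose first that $|y|\le\kappa/2$. Then $f\ge c/\sqrt n$. Splitting the integral for the posterior mean at $|\mu|=\kappa$ gives

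$$f\,|\bar\mu-y|\le L\int|t|\varphi(\sqrt nt)\,dt+\sup_{t\ge\kappa/2}t\varphi(\sqrt nt)\le C/n.$$

So $|\bar\mu-y|\le C/\sqrt n$. In the variable $t=\sqrt n(\mu-y)$, the function $F$ is therefore $\varphi(t)$ times an affine function with bounded coefficients. It follows that $\sup|F^{(r)}|\le Cn^{r/2}$ and $\int|F|\le Cn^{-1/2}$. By (12),

$$|\Lambda_n'(S)|\le C\sum_h\min\{(h\sqrt n)^r,(h\sqrt n)^{-1}\}.$$

The terms decay geometrically on both sides of $h=n^{-1/2}$. This gives the first bound in (11).

Suppose next that $|y|>\kappa/2$. The prior mass with $\kappa/4\le|\mu|\le\kappa/2$ and the same sign as $y$ gives $f\ge c\,\varphi(\sqrt n(|y|-\kappa/4))$. By Jensen's inequality,

$$e^{n(\bar\mu-y)^2/2}\le\mathbb E\big[e^{n(\mu-y)^2/2}\,\big|\,S_n=S\big]=\varphi(0)/f,$$

so $|\bar\mu-y|\le C|y|$. For $|\mu|\le\kappa/8$ we obtain

$$|F^{(r)}(\mu)|\le C(n|y|)^{r+1}\,\frac{\varphi(\sqrt n(|y|-\kappa/8))}{\varphi(\sqrt n(|y|-\kappa/4))}\le C(n|y|)^{r+1}e^{-\kappa n|y|/16}\le C.$$

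Then (12) gives $|\Lambda_n'(S)|\le C\bar h^r$, which again implies the first bound in (11).

For the second bound, replace $F$ by $\varphi(\mu-y)/f$ with $n=1$. The same two lower bounds on $f$ show that its $r$th derivative is bounded on $|\mu|\le\kappa/8$, uniformly in $y$. Now apply (12).

*Step 3: summing over time.* The likelihood ratio of the full history is the product of the ratios of the individual experiments. Suppose the experiment sampled at time $t$ has $n=n_t-1$ earlier observations. The new observation multiplies the likelihood ratio by

$$\frac{1+\eta\Lambda_{n+1}(S_{n+1})}{1+\eta\Lambda_n(S_n)}.$$

This factor lies in $[1/3,3]$ and has conditional mean $1$ under $\pi$. Since $-\log(1+u)\le-u+Cu^2$ for $u\ge-2/3$, the conditional divergence of this step is at most

$$C\eta^2\operatorname{Var}\big(\Lambda_{n+1}(S_{n+1})\mid\mathcal F_{t-1}\big).$$

If $n=0$, the variance is at most $C\bar h^{2r}$ by (11). If $n\ge1$, put $\zeta=\mu-S_n/n$. By the Lipschitz bound in (11), the variance is at most

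$$C\min\{1,(\bar h^2n_t)^r\}\,\big(1+\mathbb E[\zeta^2\mid\mathcal F_{t-1}]\big).$$

Use $\zeta^2\le1+\zeta^2\mathbb I\{|\zeta|>1\}$, sum over $t\le\sigma$, and take expectations. The bounded part gives the sum in (8).

For the remainder, each pair consisting of an experiment $i\le N$ and a sample size $n$ occurs at most once. For a fixed pair, $\zeta$ is distributed as $\zeta_n\sim N(0,1/n)$. So the remainder is at most

$$C\eta^2N\sum_{n\ge1}(\bar h^2(n+1))^r\,\mathbb E\big[\zeta_n^2\,\mathbb I\{|\zeta_n|>1\}\big]\le C\eta^2N\bar h^{2r},$$

because the expectations decay exponentially in $n$. This proves (8). ∎
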